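# How Greedy Should ε-Greedy Be for Simple Regret?

Claude

*Autonomous unpublished manuscript*

## Abstract

The $\varepsilon$-greedy sampling scheme gives a share $\varepsilon$ of the pulls to the leader, the arm with the greatest sample mean, and divides the rest evenly. With $\varepsilon=\frac12$ it was proposed for the root of Monte Carlo tree search, because its simple regret bound is better than that of uniform sampling. We ask how fast its simple regret actually decays.

We find the exact exponent of decay, for Gaussian and Bernoulli arms, whenever the preference for the leader is moderate. The formula holds on all Gaussian instances if and only if the leader's share is at most $(1+\sqrt5)/2$ times that of another arm. For the derandomized scheme the threshold is $2$.

It turns out that $\frac12$-greedy never has a better exponent than uniform sampling, and has a strictly worse one on every Bernoulli instance with $K\ge3$ arms. The best share for many arms is of order $K^{-1/3}$. With it, the derandomized scheme multiplies the exponent of uniform sampling by at least $2-O(K^{-1/3})$ on every Gaussian instance, without knowing the budget.

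## Introduction

At the root of a search tree only the move finally chosen collects a reward. Tolpin and Shimony (2012) therefore proposed sampling the root so as to minimize the simple regret, and their simplest scheme for doing so is $\varepsilon$-greedy. They bound its simple regret by an exponential function of the number of samples. With many arms, the exponent in their bound for $\varepsilon=\frac12$ is about twice the exponent in their bound for uniform sampling.

Two things keep this comparison from settling which scheme is better. First, it compares two upper bounds. Second, the bounds replace the numbers of pulls by their typical values, while the runs that end in a wrong choice are not typical. In such a run the leader may change many times, and the extra pulls may go to arms that play no part in the final decision. Overspending on a third arm makes an error easier, but that arm needs luck to become the leader. The true rate depends on the balance of these two effects.

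We first recall the setting and earlier results. We then show that, up to a sharp threshold on $\varepsilon$, changes of the leader do not affect the exponent, which yields an exact formula. Above the threshold, runs in which a third arm leads for a while can be exponentially more likely than the formula predicts. Finally, we compare the scheme with uniform sampling, showing that only values $1/K<\varepsilon<\frac12$ can help and finding the order of the best one.

## Background and Related Work

### Simple regret and its exponent

There are $K\ge3$ arms with means $\mu_1>\mu_2\ge\dots\ge\mu_K$, and $\Delta=\mu_1-\mu_2$. The rewards are either all Bernoulli, with means in $(0,1)$, or all Gaussian with variance $1$. Let $V(x)$ be the variance at mean $x$. The Kullback–Leibler divergence between the distributions with means $x$ and $y$ is
$$d(x,y)=\int_y^x\frac{x-w}{V(w)}\,dw .$$

Every arm is pulled once at the start, and then arm $I_t$ is pulled in step $t=1,\dots,n$. After step $t$, arm $i$ has $N_i(t)$ pulls and sample mean $\overline X_i(t)$. The *leader* is $\ell_t=\arg\max_i\overline X_i(t)$, with ties broken by a fixed rule.

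**Definition 1.** The **simple regret** is $\mathbb E r_n=\mu_1-\mathbb E\mu_{\ell_n}$. Its **exponent** $\Gamma$ is the limit of $-\frac1n\log\mathbb E r_n$. Lower bounds on $\Gamma$ refer to the lower limit and upper bounds to the upper limit, so an equality asserts that the limit exists.

The error probability $\Pr(\ell_n\ne1)$ is within constant factors of $\mathbb E r_n$, and has the same exponent.

**Definition 2.** Let $a=\varepsilon\in(0,1)$ and $b=\frac{1-\varepsilon}{K-1}$. The share vector $p(t)$ assigns $a$ to arm $\ell_{t-1}$ and $b$ to every other arm. **Randomized** $\varepsilon$-greedy draws $I_t$ from $p(t)$. **Tracked** $\varepsilon$-greedy pulls an arm maximizing $\sum_{s\le t}p_i(s)-N_i(t-1)$.

The randomized version is the original scheme. The tracked version removes the coin by the tracking rule of Garivier and Kaufmann (2016). Its deficits $\sum_{s\le t}p_i(s)-N_i(t)+1$ sum to zero, and they exceed $-1$ because only an arm with a positive deficit is pulled. Hence, in any interval of steps, the number of pulls of an arm is within $K$ of the sum of its shares.

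For $\varepsilon=1/K$ the two versions are uniform random sampling and round robin. We write $\Gamma_{\rm unif}$ for the exponent at $\varepsilon=1/K$ of the version under discussion.

### Improving on uniform sampling

Glynn and Juneja (2004) computed the exponent of any fixed allocation. Among adaptive schemes, exact exponents are known for some two-arm procedures (Wu and Zhou 2018), and for elimination at times fixed in advance (Wang, Ariu, and Proutiere 2024; Imbens, Qin, and Wager 2025). Wang, Tzeng, and Proutiere (2023) give one-sided bounds for general adaptive sampling.

That uniform sampling can be beaten is known. Imbens, Qin, and Wager (2025) show that batched elimination beats it on every Gaussian instance with $K\ge3$. The batches depend on the budget, and for suitable batch lengths their bound gives a factor approaching $2$. Li and Wan (2026) obtain a strict improvement by combining equal allocation with a sufficiently small share of adaptive tracking.

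Komiyama, Jang, and Honda (2025) give a scheme that needs no budget and has a minimax optimal exponent up to a constant factor. They compensate for misallocated pulls by the improbability of moving sample means. We use the same idea, through inequality (2) below, but must apply it without losing any constant. We know of no earlier exact exponent for $\varepsilon$-greedy with three or more arms, and of no budget-free scheme shown to attain the factor $2$.

## The Exponent of ε-Greedy Sampling

The two versions can be treated together. Put

$$F(u)=1-e^{-u},\ \ \theta=1\quad\text{(randomized)},\qquad\qquad F(u)=u,\ \ \theta=2\quad\text{(tracked)}.$$

**Definition 3.** Let $f_i(x)=F(d(x,\mu_i))$, and
$$G(u,v)=\min_{\mu_2\le x\le\mu_1}\{uf_1(x)+vf_2(x)\},\qquad H(u,v)=\min\{G(u,v),G(v,u)\}.$$
The **fixed-leader exponent** is $\Gamma_0=F^{-1}(H(a,b))$.

For $u,v>0$ the minimum in $G$ is attained only in the interior, since the derivative is negative at $\mu_2$ and positive at $\mu_1$. The number $\Gamma_0$ describes runs in which one of the two best arms leads almost throughout and their sample means meet at $x$. For the tracked scheme on Gaussian arms,
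$$H(u,v)=\frac{\Delta^2}{2(1/u+1/v)},\qquad \Gamma_0=\frac{\Delta^2}{2\left(\frac1\varepsilon+\frac{K-1}{1-\varepsilon}\right)} .$$

### Bounding the exponent

Upper bounds on $\Gamma$ come from the usual change of measure (Kaufmann, Cappé, and Garivier 2016). Let $P$ be the true law of the run.

**Lemma 1.** If an error has probability tending to $1$ under laws $Q$ with $\mathrm{KL}(Q\|P)\le n\gamma+o(n)$, then $\Gamma\le\gamma$.

*Proof.* By data processing, $\mathrm{KL}(Q\|P)\ge Q(E)\log(1/P(E))-\log2$ for every event $E$. ∎

Our laws $Q$ have at most two phases. In a phase, each arm has a fixed mean $m_i$ and there is an intended leader, with share vector $p$. In the randomized version we may replace this $p$ by any positive probability vector $q$. In the tracked version $q=p$. A step with the intended leader contributes
$$\mathrm{KL}(q\|p)+\sum_iq_i\,d(m_i,\mu_i)$$
to the divergence, up to a bounded total error from tracking. Any other step contributes a bounded amount.

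For a vector $c\ge0$, let $\Psi(p,c)=F^{-1}\big(\sum_ip_iF(c_i)\big)$. The *tilt* of $p$ by $c$ is $q_i\propto p_ie^{-c_i}$ in the randomized version, and $q=p$ in the tracked one. In both cases
$$\mathrm{KL}(q\|p)+\sum_iq_ic_i=\Psi(p,c).\tag{1}$$

By Doob's inequality, with $Q$-probability tending to $1$, all counts and reward sums stay within $n^{2/3}$ of their compensators. All shares are bounded away from zero. Thus, from time $n^{3/4}$ on, each sample mean is within $o(1)$ of the average of the means from which its rewards were drawn. Statements about runs under $Q$ refer to this event.

For lower bounds on $\Gamma$, we distribute the improbability of a run over its pulls. Split the steps into intervals ending at $t_1<t_2<\dots$, and attach the initial pulls to the first interval. Let arm $i$ have $n_{ik}$ rewards with average $y_{ik}$ in interval $k$, and put
$$D_i=\sum_kn_{ik}\,d(y_{ik},\mu_i).$$
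If $v$ is the weighted average of $u$ and $y$ with weights $N$ and $N'$, then
$$Nd(u,\mu)+N'd(y,\mu)=(N+N')d(v,\mu)+Nd(u,v)+N'd(y,v).$$
Dropping the last term and iterating gives, for every $k$,
$$D_i\ge N_i(t_k)\,d\big(\overline X_i(t_k),\mu_i\big)+\sum_{h<k}N_i(t_h)\,d\big(\overline X_i(t_h),\overline X_i(t_{h+1})\big).\tag{2}$$

**Definition 4.** A **price list** consists of at most $K+1$ such intervals and of prices $c_i(t)\ge0$ that are constant on each interval. It may depend on the entire run. It is **affordable** if $\sum_tc_{I_t}(t)\le\sum_iD_i$. Its **yield** is $\frac1n\sum_tS_t$, where $S_t=\sum_ip_i(t)F(c_i(t))$.

**Lemma 2.** Suppose that every run ending in an error has an affordable price list with prices at most $C$ and yield at least $\gamma-o(1)$. Here $C$ is a constant and the $o(1)$ is uniform over the runs. Then $\Gamma\ge F^{-1}(\gamma)$.

*Proof.* Round the prices down to multiples of $1/n$. The list remains affordable, and its yield drops by at most $1/n$.

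For Bernoulli arms let $m_{ik}=y_{ik}$. For Gaussian arms, discard the event, of probability $e^{-\Omega(n^2)}$, that a reward lies outside $[-n,n]$, and let $m_{ik}$ be $y_{ik}$ rounded to a multiple of $1/n$. There are now only polynomially many choices of intervals, prices and numbers $m_{ik}$. Fix one choice.

Let $\Lambda$ be the likelihood ratio of the observed rewards under the means $m_{ik}$ against the true means, and let
$$Z=\Lambda\exp\sum_t\big[\Psi(p(t),c(t))-c_{I_t}(t)\big].$$
In the randomized version $\mathbb EZ=1$, because the conditional expectation of $e^{-c_{I_t}(t)}$ is $e^{-\Psi(p(t),c(t))}$. In the tracked version the sum in the exponent is bounded, so $\mathbb EZ=O(1)$.

On a run that gives rise to the fixed choice,
$$\log\Lambda=\sum_{i,k}n_{ik}\big[d(y_{ik},\mu_i)-d(y_{ik},m_{ik})\big]\ge\sum_iD_i-O(1).$$
Affordability and the convexity of $F^{-1}$ then give $\log Z\ge nF^{-1}(\gamma)-o(n)$. Apply Markov's inequality and sum over the choices. ∎

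### The exact exponent

Let $\omega=V_{\min}/V_{\max}$, where the extremes of $V$ are taken over $[\mu_2,\mu_1]$. Call a share $a'>0$ *safe* if
$$a'-b\le\omega\kappa,\qquad\text{where }\ \kappa=\frac{a'\theta b}{a'+\theta b}.\tag{3}$$
For Gaussian arms $\omega=1$. Condition (3) then reads $a'/b\le\varphi=(1+\sqrt5)/2$ in the randomized version, and $a'/b\le2$ in the tracked one. For Bernoulli arms the thresholds always exceed $1$, and they approach these values as $\mu_2\to\mu_1$.

**Theorem 1.** For both versions and both reward families:

1. $\Gamma\le\Gamma_0$ for every $\varepsilon$.
2. $\Gamma\ge F^{-1}(H(a',b))$ for every safe $a'\le a$. In particular, $\Gamma=\Gamma_0$ if $a$ is safe.

For the tracked version on Gaussian arms, in addition:

3. If $\mu_2-\mu_3\ge\frac{\sqrt3-1}2\Delta$, then $\Gamma=\Gamma_0$ for every $\varepsilon$.

*Proof of part 1.* We use two laws. Both leave the means of arms $3,\dots,K$ unchanged and tilt the shares by $(d(x,\mu_1),d(x,\mu_2),0,\dots,0)$. Let $\delta>0$ be small.

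First let $x$ attain $G(b,a)$, and give arms $1$ and $2$ the means $x-\delta$ and $x$. Arm $2$ leads from time $n^{3/4}$ on. Lemma 1 and (1) give $\Gamma\le F^{-1}(G(b,a))+O(\delta)$.

Next let $x$ attain $G(a,b)$, and give arm $2$ the mean $x$. Give arm $1$ the mean $x+\delta^3$ for $(1-\delta)n$ steps, and $x-\delta$ afterwards. Arm $1$ leads from time $n^{3/4}$ to the end of the first phase, but its final sample mean is $x+O(\delta^3)-\Omega(\delta^2)<x$. Hence $\Gamma\le F^{-1}(G(a,b))+O(\delta)$. Let $\delta\to0$.

*Proof of part 2.* Consider a run with $\ell_n=j\ne1$. We construct an affordable price list with $S_t\ge H(a',b)$ in all but $K$ steps, and apply Lemma 2.

If $\overline X_1(n)\le\mu_2$, charge arm $1$ the constant price $d(\mu_2,\mu_1)$ and the other arms nothing. This is affordable by (2), and $S_t=p_1(t)f_1(\mu_2)\ge H(a,b)$. So assume that
$$x:=\min\{\overline X_1(n),\mu_1\}>\mu_2 .$$
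Note that $\overline X_j(n)\ge x$.

*The prices.* Let $j_1,\dots,j_m$ be the arms other than $1$ and $j$ that lead at some time $t\ge1$. Order them by their last times as leader, $t_1<\dots<t_m$, and put $t_{m+1}=n$. These times define the intervals.

Let $\nu\le\mu_2$ be an upper bound on the means of all arms other than $1$ and $j$. Write $[\cdot]$ for projection onto $[\nu,x]$. For $i\in\{1,j\}$ put
$$Y_{i,k}=[\overline X_i(t_k)],\qquad M_{i,k}=\sum_{l=k}^md(Y_{i,l},Y_{i,l+1}),\qquad z_k=[\overline X_{j_k}(t_k)] .$$
Then $Y_{i,k}\le z_k$ for $k\le m$, and $Y_{i,m+1}=x$. In interval $k$, charge
$$c_i=d(x,\mu_i)+M_{i,k}\quad(i\in\{1,j\}),\qquad c_{j_l}=d(z_l,\nu)\quad(l\ge k),$$
and zero otherwise. These prices are bounded independently of the run.

Arm $i\in\{1,j\}$ pays at most
$$N_i(n)\,d(x,\mu_i)+\sum_{l\le m}N_i(t_l)\,d(Y_{i,l},Y_{i,l+1}),$$
and arm $j_l$ pays at most $N_{j_l}(t_l)\,d(z_l,\nu)$. Projecting both arguments onto an interval does not increase $d$, and $d(x,\mu_i)\le d(\overline X_i(n),\mu_i)$ for $i\in\{1,j\}$. By (2), no arm pays more than its $D_i$, so the list is affordable.

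*A single step.* If $\ell_{t-1}\in\{1,j\}$, then $S_t\ge H(a,b)$, because $d(x,\mu_j)\ge d(x,\mu_2)$. In every other step, with at most $K$ exceptions, $\ell_{t-1}=j_h$ and $t\le t_h$ for some $h$. Choose $i\in\{1,j\}$ with the smaller $M_{i,h}$, and write $M=M_{i,h}$ and $Y_l=Y_{i,l}$. Then
$$S_t\ge bF\big(d(x,\mu_1)+M\big)+bF\big(d(x,\mu_j)+M\big)+a'F\big(d(Y_h,\nu)\big)+b\sum_{l=h+1}^mF\big(d(Y_l,\nu)\big).\tag{4}$$

Take $\nu=\mu_2$. If $a'\le b$, the first two terms already give $G(b,a')$, so let $a'>b$. We may assume that these two terms sum to at least
$$bf_1(x)+bf_2(x)+\theta bF(M).$$
For the tracked version this is immediate. For the randomized version it follows from $F(u+M)=F(u)+(1-F(u))F(M)$ when $f_1(x)+f_2(x)\le1$. When $f_1(x)+f_2(x)>1$, we already have $S_t>b\ge G(b,a')$.

It remains to prove that, with $U=d(x,\mu_2)$,
$$\theta bF(M)+a'F\big(d(Y_h,\mu_2)\big)+b\sum_{l=h+1}^mF\big(d(Y_l,\mu_2)\big)\ \ge\ (a'-b)F(U).\tag{5}$$
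Indeed, (5) gives $S_t\ge bf_1(x)+a'f_2(x)\ge H(a',b)$.

*Proof of (5).* For real $w,w'$, the Cauchy–Schwarz inequality gives $a'w^2+\theta b(w'-w)^2\ge\kappa w'^2$. Also $\kappa+b\ge a'$ by (3). Applying these two facts alternately, we obtain for all real $w_h,\dots,w_{m+1}$
$$a'w_h^2+b\sum_{l=h+1}^mw_l^2+\theta b\sum_{l=h}^m(w_{l+1}-w_l)^2\ \ge\ \kappa w_{m+1}^2 .\tag{6}$$

Take $w_l=Y_l-\mu_2$. On $[\mu_2,\mu_1]$ we have
$$\frac{(u-v)^2}{2V_{\max}}\le d(u,v)\le\frac{(u-v)^2}{2V_{\min}} .$$
So the left side of (5), with $F$ replaced by the identity, is at least $\omega\kappa U\ge(a'-b)U$. This proves (5) for the tracked version.

For the randomized version, suppose first that every argument of $F$ on the left of (5) is at most $U$. Then (5) follows from the preceding bound, since $F(u)\ge uF(U)/U$ for $u\le U$. Otherwise one term alone is at least $bF(U)$, and $b\ge\kappa\ge a'-b$.

*Proof of part 3.* By part 2 we may assume $a>2b$. Use the same construction, with $\nu$ the largest mean outside $\{1,j\}$. Only the steps covered by (4) need a new estimate.

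Apply (6) with $a'=2b$, $\kappa=b$ and $w_l=Y_l-\nu$. Either $(\mu_j,\nu)=(\mu_2,\mu_3)$, or $\nu=\mu_2$ and $\mu_j\le\mu_3$. Writing $\Delta'=\mu_2-\mu_3$, we get in both cases
$$S_t\ge\frac b2\sum_{i=1}^3(x-\mu_i)^2\ge\frac b3\big(\Delta^2+\Delta\Delta'+\Delta'^2\big)\ge\frac{b\Delta^2}2\ge H(a,b).\qquad∎$$

### Changes of the leader

Both Gaussian thresholds are sharp. The runs that show this let arm $3$ absorb the leader's share first and then hand the lead to arm $2$.

**Lemma 3.** Let the arms be Gaussian with $\mu_1=\Delta$ and $\mu_2=\mu_3=0$. Let $p$ and $p'$ be the share vectors with leaders $3$ and $2$. Let $q$ and $q'$ be replacements for them, as permitted after Lemma 1, with $q_1/q_1'\ge q_2/q_2'$. For $0<s<1$ and $0\le z<x$, put
$$h_i=\frac{sq_i}{q_i'},\qquad y_i=x+\frac{(x-z)h_i}{1-s}\qquad(i=1,2).$$
Then
$$\Gamma\le s\Big[\mathrm{KL}(q\|p)+\sum_{i\le3}q_i\,d(z,\mu_i)\Big]+(1-s)\Big[\mathrm{KL}(q'\|p')+\sum_{i\le2}q'_i\,d(y_i,\mu_i)\Big].\tag{7}$$

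*Proof.* Give arms $1,2,3$ the means $z-\delta,\ z,\ z+\delta^2$ for $sn$ steps, and $y_1,\ y_2,\ 0$ afterwards. Arm $3$ leads from time $n^{3/4}$ to time $sn$.

Consider time $(s+\tau)n$. There are positive constants $C_1,C_2$, independent of $\delta$, such that, up to $o(1)$ and whichever arms have led,
$$\overline X_1\le z-\delta+C_1\tau,\qquad\overline X_2\ge z+C_2\tau,\qquad\overline X_i\le z+\delta^2\quad(i\ge3).$$
For small $\delta$, arm $2$ therefore leads at $\tau_0=2\delta^2/C_2$, and stays above arms $3,\dots,K$ from then on.

As long as arm $2$ has led since $\tau_0$, arm $i\in\{1,2\}$ has received $(q_i'\tau+O(\delta^2))n$ pulls in the second phase. Hence
$$\overline X_2=\xi_2+O(\delta^2),\qquad\overline X_1=\xi_1-\Omega(\delta),\qquad\text{where }\ \xi_i=z+(x-z)\frac{\tau(1-s+h_i)}{(1-s)(\tau+h_i)} .$$
For $\tau\le1-s$ the last fraction is nonincreasing in $h_i$. Since $h_1\ge h_2$, we have $\xi_1\le\xi_2$. So arm $2$ keeps the lead to the end. Apply Lemma 1 and let $\delta\to0$. ∎

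**Theorem 2.** For each $K\ge3$, the equality $\Gamma=\Gamma_0$ holds on all Gaussian instances if and only if
$$a/b\le\varphi\quad\text{(randomized)},\qquad\qquad a/b\le2\quad\text{(tracked)}.$$
Above the threshold, $\Gamma<\Gamma_0$ on instances with $\mu_2=\mu_3$. This holds for every $\Delta$ in the tracked version, and for all large $\Delta$ in the randomized one.

*Proof.* Sufficiency is Theorem 1. Above the threshold, shift the means so that $\mu_2=\mu_3=0$. Let $x\in(0,\Delta)$ attain $G(b,a)$, which equals $H(a,b)$ by symmetry. Put
$$z=\frac{\theta bx}{a+\theta b},\qquad M=\frac{(x-z)^2}2,$$
$$c'=\big(d(x,\Delta),\,d(x,0),\,0,\dots,0\big),\qquad c=\big(c_1'+M,\ c_2'+M,\ z^2/2,\ 0,\dots,0\big).$$
Let $q$ be the tilt of $p$ by $c$, and $q'$ the tilt of $p'$ by $c'$. Then $q_1/q'_1=(a/b)\,q_2/q'_2$, so Lemma 3 applies.

Expand (7) in $s$, using (1) and the identity $d(z,\mu)+(x-z)(x-\mu)=d(x,\mu)+M$. The result is
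$$\Gamma\le(1-s)\Gamma_0+s\Psi(p,c)+O(s^2).$$
It thus suffices to have $\Psi(p,c)<\Gamma_0$, which is equivalent to
$$aF(z^2/2)+\beta bF(M)<(a-b)F(x^2/2).\tag{8}$$
Here $\beta=2$ in the tracked version, and $\beta=e^{-c_1'}+e^{-c_2'}$ in the randomized one.

Since $a$ is not safe,
$$az^2+\theta b(x-z)^2=\frac{a\theta b}{a+\theta b}\,x^2<(a-b)x^2 .\tag{9}$$
For the tracked version, (9) is the same as (8).

For the randomized version, $x\le\Delta/2$, since otherwise $\Delta-x$ would give a smaller value in $G(b,a)$. Then $G(b,a)\le b$ implies $aF(x^2/2)\le be^{-\Delta^2/8}$. So $x\to0$ and $\beta\to1$ as $\Delta\to\infty$. Since $F(u)\sim u$ at $0$, inequality (8) follows from (9) for large $\Delta$. ∎

## Comparison with Uniform Sampling

The share $a=b$ is safe, so Theorem 1 gives $\Gamma_{\rm unif}=F^{-1}(G(1,1)/K)$.

### ½-greedy sampling

**Theorem 3.** In both versions, if $\varepsilon\ge\frac12$ or $\varepsilon<\frac1K$, then $\Gamma\le\Gamma_{\rm unif}$ on every instance. On every Bernoulli instance the inequality is strict.

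*Proof.* We have
$$\frac1a+\frac1b-2K=\frac{(2\varepsilon-1)(K\varepsilon-1)}{\varepsilon(1-\varepsilon)}\ge0,$$
and $a\ne b$. By Theorem 1 it is enough to show that
$$H(a,b)\le\frac{2G(1,1)}{1/a+1/b},\tag{10}$$
with strict inequality for Bernoulli arms. Put $u=\sqrt{f_1}$ and $v=\sqrt{f_2}$. We first show that $v'/|u'|$ is nonincreasing on $(\mu_2,\mu_1)$, and strictly decreasing for Bernoulli arms.

Let $\eta$ and $\eta_i$ be the natural parameters of $x$ and $\mu_i$, and let primes denote derivatives in $\eta$. The variance $W(\eta)$ is either $1$ or $e^\eta/(1+e^\eta)^2$. It is log-concave, strictly so in the second case. Write $d_i=d(x,\mu_i)$ and $L_i=\eta_i-\eta$, and put
$$B_i=\frac{d_i}{L_i^2}=\int_0^1(1-\sigma)W(\eta+\sigma L_i)\,d\sigma .$$
From $d_i'=-L_iW$ we get
$$\big|(\sqrt{d_i})'\big|=\frac W{2\sqrt{B_i}},\qquad(\log B_i)'=\frac{2-W/B_i}{L_i}.$$

Let $\lambda=W'/W$ and $w=\lambda L_i$. Log-concavity gives $W(\eta+\sigma L_i)\le We^{\sigma w}$. Therefore
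$$\frac W{B_i}\ge\frac{w^2}{e^w-1-w}\ge2-\frac{2w}3,$$
where the middle term is read as $2$ at $w=0$. The first inequality is strict for Bernoulli arms. The second holds because $\frac32w^2-(3-w)(e^w-1-w)$ vanishes at $0$ together with its derivative, and has second derivative $1-(1-w)e^w\ge0$.

As $L_1>0>L_2$, it follows that $(\log B_1)'\le2\lambda/3\le(\log B_2)'$. So $B_1/B_2$ is nonincreasing, and strictly decreasing for Bernoulli arms.

Next, $\phi(y)=\sqrt{F(y^2)}$ is increasing and concave on $y\ge0$. In the randomized version, concavity amounts to $(1-e^{-y^2})(1-2y^2)\le y^2e^{-y^2}$. This follows from $1-e^{-y^2}\le y^2$ and $1-2y^2\le e^{-y^2}$. Thus
$$\frac{v'}{|u'|}=\frac{\phi'(\sqrt{d_2})}{\phi'(\sqrt{d_1})}\sqrt{\frac{B_1}{B_2}}$$
has the stated monotonicity.

Now let $x_0$ attain $m:=G(1,1)$, and let $u_0,v_0>0$ be the values of $u,v$ there. The derivative of $u_0u+v_0v$ vanishes at $x_0$. By the monotonicity just proved, it is nonnegative before $x_0$ and nonpositive after it. Hence
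$$u_0u(x)+v_0v(x)\le m\qquad\text{for all }x\in[\mu_2,\mu_1],$$
and for Bernoulli arms equality holds only at $x_0$.

By continuity there is an $x$ with $au(x)/u_0=bv(x)/v_0=:\zeta$. It differs from $x_0$ because $a\ne b$. With $R=u_0^2/a+v_0^2/b$, the last inequality says $\zeta R\le m$. So
$$G(a,b)\le au(x)^2+bv(x)^2=\zeta^2R\le m^2/R,$$
strictly for Bernoulli arms. The same argument applies with $a$ and $b$ exchanged. The two values of $R$ sum to $m(1/a+1/b)$, and the larger one gives (10). ∎

For the tracked scheme on Gaussian arms, $\frac12$-greedy has exactly the exponent of round robin when $K=3$, or when the third arm is separated as in part 3 of Theorem 1. By Theorem 2 it is strictly worse when $K\ge4$ and $\mu_2=\mu_3$.

### The best share for the leader

Shares well above the safe range are still useful when there are many arms.

**Theorem 4.** Let $a>b$. In both versions and both families, for every $0<\tau<1$,
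$$\Gamma\ge F^{-1}\big(H(a\tau/2,\ b(1-\tau))\big).$$

*Proof.* We apply Lemma 2. Consider a run with $\ell_n=j\ne1$, and let $[\cdot]$ denote projection onto $[\mu_2,\mu_1]$.

Suppose that arm $1$ leads at $\tau n/2$ or more times. Put $x=[\overline X_1(n)]$, and charge arms $1$ and $j$ the constant prices $d(x,\mu_1)$ and $d(x,\mu_2)$. Since $\overline X_j(n)\ge\overline X_1(n)$, the list is affordable by (2). Its yield is at least $G(a\tau/2,b)-o(1)$.

Otherwise, other arms lead at $\tau n/2-1$ or more of the times in the window $(1-\tau)n<t\le n$. Let $t^*$ minimize $\overline X_1$ over this window, and put $x=[\overline X_1(t^*)]$. Charge arm $1$ the price $d(x,\mu_1)$ up to step $t^*$. Charge each other arm that leads in the window the price $d(x,\mu_2)$ up to its last time as leader. Its sample mean at that time is at least $\overline X_1(t^*)$, so the list is affordable by (2). Its yield is at least $G(b(1-\tau),a\tau/2)-o(1)$. ∎

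**Corollary 1.** Fix $\mu_1$ and $\mu_2$. Let $K\to\infty$, with $\varepsilon\to\varepsilon_\infty\in[0,1)$ and $K\varepsilon\to\infty$. In both versions and both families, whatever the remaining means,
$$K\Gamma\to(1-\varepsilon_\infty)\min\{f_1(\mu_2),f_2(\mu_1)\},\qquad K\Gamma_{\rm unif}\to G(1,1)<\min\{f_1(\mu_2),f_2(\mu_1)\}.$$
In particular, $\varepsilon=K^{-1/3}$ beats uniform sampling for all large $K$.

*Proof.* The function $H$ is homogeneous, and $H(u,v)\to v\min\{f_1(\mu_2),f_2(\mu_1)\}$ as $u\to\infty$. Also $F^{-1}(y)\sim y$ at $0$. Apply part 1 of Theorem 1 and Theorem 4, and then let $\tau\to0$. The inequality holds because $G(1,1)$ is attained only in the interior. ∎

For example, take the tracked scheme on Bernoulli arms with $\mu_1=0.9$ and $\mu_2=0.1$. The limit of $K\Gamma$ is about $0.88$ for $\frac12$-greedy, $1.02$ for uniform sampling, and $1.76$ for $\varepsilon=K^{-1/3}$.

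The randomized exponent never exceeds $-\log(1-b)$, however large the gap. For a guarantee on all instances at once we therefore use the tracked scheme. Define its *gain* $g_K(\varepsilon)$ as the infimum of $\Gamma/\Gamma_{\rm unif}$ over Gaussian instances, where $\Gamma$ is the lower limit and $\Gamma_{\rm unif}=\Delta^2/(4K)$.

**Corollary 2.**

1. For $\varepsilon\le\frac2{K+1}$, the gain is exactly $2K\big/\big(\frac1\varepsilon+\frac{K-1}{1-\varepsilon}\big)$.
2. For $\varepsilon>\frac1K$,
$$\frac{2Kb}{\big(1+\sqrt{2b/a}\big)^2}\ \le\ g_K(\varepsilon)\ \le\ 2Kb\Big(1-\tfrac15\sqrt{b/a}\Big).$$
3. The gain exceeds $1$ for $\frac1K<\varepsilon<\frac2{K+1}$, and also for $\frac1K<\varepsilon\le\max\big\{\frac14,\ \frac12-\frac3{\sqrt K}\big\}$.
4. For large $K$, uniformly over $\frac1K<\varepsilon<\frac12$,
$$2-g_K(\varepsilon)=\Theta\big(\varepsilon+(K\varepsilon)^{-1/2}\big).$$
Hence the best gain is $2-\Theta(K^{-1/3})$, and a gain of $2-O(K^{-1/3})$ is attained if and only if $\varepsilon=\Theta(K^{-1/3})$.

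*Proof.* Part 1 is Theorem 1, since $a\le2b$ means $\varepsilon\le\frac2{K+1}$.

The lower bound in part 2 follows from Theorem 4, because
$$\min_\tau\Big\{\frac2{a\tau}+\frac1{b(1-\tau)}\Big\}=\big(\sqrt{2/a}+\sqrt{1/b}\big)^2 .$$
For the upper bound, write $\rho=a/b$. Use Lemma 3 with $z=0$, $q=p$, $q'=p'$ and $1-s=\rho^{-1/2}$. It gives
$$\frac{2\Gamma}b\le\Delta^2-2\Delta x+\sqrt\rho\,x^2+\frac{(s+\sqrt\rho)^2}{\sqrt\rho}\,x^2\le\Delta^2-2\Delta x+5\sqrt\rho\,x^2 .$$
Take $x=\Delta/(5\sqrt\rho)$.

In part 3, the range $\frac1K<\varepsilon<\frac2{K+1}$ follows from part 1 and the first identity in the proof of Theorem 3. For $\frac2{K+1}\le\varepsilon\le\frac14$, Theorem 1 with $a'=2b$ gives $g_K\ge4Kb/3>1$. For $\frac14\le\varepsilon\le\frac12-\frac3{\sqrt K}$, put $w=K^{-1/2}$, which is then at most $\frac1{12}$. Since $(1+6w)(1-2w)^2\ge1$,
$$\sqrt{2/a}+\sqrt{1/b}<\sqrt{2K}\,\big(2w+(1+6w)^{-1/2}\big)\le\sqrt{2K},$$
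and part 2 applies.

The estimate in part 4 follows from part 2, because $Kb=1-\varepsilon+O(1/K)$ and $b/a=\Theta(1/(K\varepsilon))$. The error $O(1/K)$ is absorbed, as $\varepsilon+(K\varepsilon)^{-1/2}\ge K^{-1/3}$. Outside the stated range of $\varepsilon$, the gain is at most $1$ by Theorem 3. ∎

A standard change of measure shows that the limit $2$ cannot be improved by any scheme, even one that knows the budget. A scheme with positive gain is correct with probability tending to $1$ on the means $(\delta,0,\dots,0)$. There, some arm $i\ne1$ has at most $n/(K-1)+O(1)$ expected pulls for infinitely many $n$. Raise the mean of this arm to $1$, apply Lemma 1 along these $n$, and let $\delta\to0$. This bounds the gain by $2K/(K-1)$.

The threshold of Theorem 2 also decides when $\varepsilon$-greedy does as well as a fixed allocation that knows the best arm.

**Corollary 3.** Let the arms be Gaussian with $\mu_2=\dots=\mu_K$. Tracked $\varepsilon$-greedy attains, for some $\varepsilon$, the exponent of the best fixed allocation if and only if $K\le5$.

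*Proof.* A fixed allocation $w$ has exponent $\min_{i>1}\Delta^2/(2/w_1+2/w_i)$ (Glynn and Juneja 2004). Its maximum has $w_2=\dots=w_K$, and so equals $\max_\varepsilon\Gamma_0$. This maximum is attained only at $a/b=\sqrt{K-1}$. By Theorems 1 and 2, $\Gamma$ reaches it exactly when $\sqrt{K-1}\le2$. ∎

## Conclusion and Future Work

A mild preference for the leader can be analyzed as if the leader never changed. On Gaussian arms this remains exact up to a share ratio of $\varphi$ for the original scheme, and of $2$ for the tracked one. Giving the leader half of the pulls forfeits the whole benefit of adaptivity in the exponent. A share of order $K^{-1/3}$ asymptotically attains the largest improvement over round robin that can be guaranteed on all Gaussian instances, with no elimination and no knowledge of the budget.

Above the thresholds, outside the case covered by part 3 of Theorem 1, we have bounds and a many-arm limit but no exact formula. Finding one would require identifying the most likely sequence of leaders.

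The results concern a fixed instance and a growing budget, so they do not conflict with experiments that average over random instances at moderate budgets. They apply to the root of a search tree when the rollouts below it follow a fixed policy and end in a win or a loss. When the lower nodes learn as well, the rewards at the root are no longer stationary, and the best share for the leader remains to be determined.
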